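# Monte Carlo Algorithms Where the Integrands Form a Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Guaranteed Monte Carlo algorithms replace a bound on the size of the integrand by a bound on its kurtosis, $\kappa$. We determine the separable Banach spaces of integrands on which neither bound is needed. There is a dichotomy. Either every randomized algorithm can be fooled with probability arbitrarily close to one, or i.i.d. sampling from one fixed distribution meets every tolerance $\varepsilon$ at expected cost $O(\varepsilon^{-2})$. The unknown kurtosis enters the probabilistic cost only through a factor $\log\log\kappa$, which cannot be removed. On a shift-invariant space, if any algorithm is guaranteed, then the ordinary standard error, suitably inflated, is a guaranteed error bound. So is the quasi-standard error of a single digital net with a few random generators.

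## 1 Introduction

Hickernell et al (n.d.) work with two kinds of sets of integrands. Their two-stage algorithm, a descendant of that of Stein (1945), is guaranteed on a *cone* of bounded kurtosis; see also Hickernell et al (2013). Their study of the quasi-standard error takes place on a shift-invariant *vector space*, and leaves open when that error estimate can be trusted. This suggests a question: *on which vector spaces of integrands does a guaranteed algorithm exist, and how expensive can the guarantee be?*

The closest work is that of Kunsch et al (2019). They show that integration is solvable on the cones $\|f-\mu\|_q\le C\|f-\mu\|_p$, $1\le p<q$, with optimal cost of order $\varepsilon^{-\max(2,\,q/(q-1))}$. They also show that it is unsolvable on $C^\infty$, in the spirit of Bahadur and Savage (1956). Krieg and Kritzer (2024) give sufficient conditions for deterministic solvability on cones. We know of no earlier necessary and sufficient condition for randomized integration on a vector space.

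For the spaces defined in Section 2, we prove that the following are equivalent:

i) Some algorithm meets *one* tolerance with *some* fixed positive probability for all integrands.

ii) The space contains no arbitrarily narrow spikes, in the sense of condition (2) below.

iii) An i.i.d. algorithm meets *every* tolerance $\varepsilon$ with *every* uncertainty $\alpha$, at expected cost $O\big((1+\|f\|^2\varepsilon^{-2})\log(2/\alpha)\big)$, without knowing $\|f\|$.

Thus the cost exponents above two, all of which occur for cones, never occur for spaces. The algorithm in iii) is a weighted form of the two-stage algorithm, repeated until it passes the variance check that Hickernell et al (n.d.) propose as a diagnostic. Section 3 also gives a sharp bound on the dependence of the cost on the kurtosis. Section 4 removes the weights for shift-invariant spaces and treats the quasi-standard error.

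## 2 Guaranteed Integration on a Vector Space

### 2.1 The Problem and a Condition That Excludes Spikes

Let $\rho$ be a probability measure on a set $D$, and let $\mu=\mu(f)=\int f\,\mathrm d\rho$. A *space of integrands* is a separable Banach space $\mathscr F$ of real integrable functions on $D$ that contains the constants, and on which $\mu$ and all point evaluations are continuous.

An algorithm chooses each node, the moment to stop, and its output $\hat\mu$ as measurable functions of a random seed and the values seen so far. Its cost, $N$, is the number of function values used. It is *$(\varepsilon,\alpha)$-guaranteed* if, for every $f\in\mathscr F$, it stops almost surely and

$$\operatorname{Prob}[|\hat\mu-\mu(f)|\le\varepsilon]\ge1-\alpha. \tag{1}$$

A narrow spike is far smaller than its integral at nearly all points. Call $\mathscr F$ *spike-free* if there are a probability measure $\nu$ on $D$ and numbers $K\ge1$ and $\delta>0$ such that

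$$\nu\{x:K|f(x)|\ge|\mu(f)|\}\ge2\delta\qquad\forall f\in\mathscr F. \tag{2}$$

This resembles the small-ball condition of Mendelson (2015), but compares $f$ only with its integral and not with a norm.

The norm of evaluation at $x$ is a finite, measurable function of $x$. Condition $\nu$ on a set of measure at least $1-\delta$ on which this norm is at most some $M_0$, and halve $\delta$. This preserves (2), so we may always assume that

$$|f|\le M_0\|f\|\quad\nu\text{-almost everywhere},\qquad\forall f\in\mathscr F. \tag{3}$$

### 2.2 Illustrative Examples

If all nonconstant members of $\mathscr F$ have kurtosis at most $\kappa_{\max}$, then Hölder's inequality shows that each lies on either side of its mean with probability at least $1/(4\kappa_{\max})$. Hence (2) holds with $\nu=\rho$ and $K=1$. Absolutely convergent Walsh series whose wavenumbers have at most $r$ nonzero binary digits in all are an example, with $\kappa_{\max}=9^r$ in every dimension (Bonami, 1970).

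The continuous functions on $[0,1]$ for which $f(x)+f(1-x)$ is constant are also spike-free, although their kurtosis is unbounded. Section 3.3 gives an example that owes nothing to symmetry.

No uniformly dense subspace of $C[0,1]$ is spike-free for the uniform $\rho$. Indeed, given $\nu$, $K$ and $\delta$, take a continuous function with integral one supported on an interval of $\nu$-measure less than $2\delta$. Any approximation of it to within $1/(3K)$ violates (2).

This applies, for instance, to the series $\sum a_kx^k$ with $\sum4^ka_k^2<\infty$. In that space a single random function value reveals whether $f=0$, so the usual argument with a fooling function that vanishes at the nodes is unavailable.

### 2.3 Necessity of the Condition

A fooling function that is merely small at the nodes can still be hidden behind a random integrand.

**Theorem 1.** *If a space of integrands admits an $(\varepsilon,\alpha)$-guaranteed algorithm for some $\varepsilon>0$ and some $\alpha<1$, then it is spike-free.*

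*Proof.* Let $h_1,h_2,\ldots$ be dense in the unit ball, and put $G=\sum_j2^{-j}\xi_jh_j$, where the $\xi_j$ are i.i.d. standard Gaussian and independent of the seed. By completeness, $G\in\mathscr F$ almost surely. A continuous linear functional $u$ with $\operatorname{var}(u(G))=0$ vanishes on every $h_j$, and hence identically.

For $g\in\mathscr F$, let $\operatorname{Prob}_g$ refer to a run with input $G+g$. Put $\eta=(1-\alpha)/6$. Choose $n$ and $T$ so that $\operatorname{Prob}[|\mu(G)|>T]\le\eta$ and so that the event

$$A=\{N\le n,\ |\hat\mu|\le T\}$$

has $\operatorname{Prob}_0(A)\ge1-\eta$. Pad shorter runs with evaluations at a fixed point. The *record* of a run consists of the seed and the first $n$ values. It determines the nodes $x_1,\ldots,x_n$ and whether $A$ occurs.

For fixed nodes, let $\sum_{k<i}a_{ik}G(x_k)$ be the best linear predictor of $G(x_i)$, with coefficient vector of least norm. Define

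$$u_i(f)=f(x_i)-\sum_{k<i}a_{ik}f(x_k),\qquad s_i^2=\operatorname{var}(u_i(G)).$$

Each adaptive node is determined by the seed and the earlier values. By induction on $i$, the conditional law of the input, given the seed and $i$ values, is therefore the same Gaussian law as if the nodes had been fixed in advance (cf. Traub et al, 1988, Chap. 6).

Thus, under $\operatorname{Prob}_g$, the observable quantity $z_i=u_i(G+g)$ is Gaussian given the past, with mean $u_i(g)$ and variance $s_i^2$. If $s_i=0$, then $u_i(g)=0$. The density of the record under $\operatorname{Prob}_g$ with respect to $\operatorname{Prob}_0$ is consequently

$$\prod_{i:\,s_i>0}\exp\left(\frac{2z_iu_i(g)-u_i(g)^2}{2s_i^2}\right).$$

For each record, this is a continuous function of $(g(x_1),\ldots,g(x_n))$ that equals one at the origin. So there is a $\tau>0$, independent of $g$, such that with $\operatorname{Prob}_0$ at least $1-\eta$ this function is at least $1-\eta$ throughout $[-\tau,\tau]^n$.

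Let $\nu$ be the average of the laws of $x_1,\ldots,x_n$ under $\operatorname{Prob}_0$. Suppose that $\mu(g)=2T+2\varepsilon$ and $\nu\{|g|\ge\tau\}<\eta/n$. Then

$$\operatorname{Prob}_g(A)\ge(1-\eta)(1-3\eta)\ge1-4\eta.$$

With probability at least $1-5\eta>\alpha$, the output is then at most $T$ while $\mu(G+g)\ge T+2\varepsilon$. This contradicts (1), averaged over $G$. By homogeneity, (2) holds with $K=\max(1,(2T+2\varepsilon)/\tau)$ and $2\delta=\eta/n$. □

Completeness is essential. The polynomials on $[0,1]$ violate (2), yet they can be integrated exactly, almost surely, by interpolating at random nodes until the interpolant predicts the next value.

## 3 I.I.D. Monte Carlo on a Spike-Free Space

### 3.1 Meeting the Tolerance

Assume (2) and (3), and put $W=K/\delta$. For a measurable set $E$, let $\mathscr W(E)$ consist of the functions $w$ that vanish on $E$, satisfy $|w|\le W$, and are exact:

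$$\int wf\,\mathrm d\nu=\mu(f)\qquad\forall f\in\mathscr F.$$

In particular $\int w\,\mathrm d\nu=1$. If $\nu(E)\le\delta$, then (2) gives $|\mu(f)|\le W\int_{E^c}|f|\,\mathrm d\nu$. By the Hahn–Banach theorem, $\mathscr W(E)$ is then nonempty. It is also closed and convex in $\mathscr L_2(\nu)$.

The integral can therefore be recovered after any small set is deleted, but with a weight that depends on the set. An algorithm does not know which set its sample has missed. The key step is to find one weight that nearly works for all small sets.

The proof uses the energy increment argument familiar from regularity lemmas (Frieze and Kannan, 1999). Related self-improvement phenomena appear in Rosenthal (1973) and Steinhardt et al (2018).

**Lemma 2.** *For each $p\in(0,\delta]$ there is a $w_p\in\mathscr W(\emptyset)$ such that, for all $f\in\mathscr F$ and all $E$ with $\nu(E)\le p$,*

$$\left|\mu(f)-\int_{E^c}w_pf\,\mathrm d\nu\right|\le W\sqrt{\frac{2p}{\delta}\int_{E^c}f^2\,\mathrm d\nu}. \tag{4}$$

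*Proof.* For $\nu(E)\le\delta$, let $w^E$ be the element of $\mathscr W(E)$ of least $\mathscr L_2(\nu)$ norm. If $E\subseteq E'$ and $\nu(E')\le\delta$, then $w^{E'}\in\mathscr W(E)$, so $\langle w^{E'}-w^E,w^E\rangle\ge0$. Hence

$$\|w^{E'}\|_2^2\ge\|w^E\|_2^2+\|w^{E'}-w^E\|_2^2.$$

Let $r=\lfloor\delta/p\rfloor\ge\delta/(2p)$ and $E_0=\emptyset$. For $i=0,\ldots,r-1$, look for a set $E$ with $\nu(E)\le p$ and

$$\|w^{E_i\cup E}-w^{E_i}\|_2^2>2W^2p/\delta.$$

If one exists, put $E_{i+1}=E_i\cup E$. All sets that arise have measure at most $rp\le\delta$.

After $r$ successes we would have $\|w^{E_r}\|_2^2>W^2$, which is impossible. So the search fails at some $i<r$, and we take $w_p=w^{E_i}$. For any $E$ with $\nu(E)\le p$, the left side of (4) equals $|\int_{E^c}(w^{E_i\cup E}-w^{E_i})f\,\mathrm d\nu|$. The Cauchy–Schwarz inequality finishes the proof. □

The right side of (4) involves only the values of $f$ outside $E$. A sample can estimate it even when it cannot estimate the variance. For nodes $X_1,\ldots,X_n$, let $Y_i=f(X_i)$ and

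$$\bar Y=\frac1n\sum_{i=1}^nY_i,\qquad \hat v=\frac1{n-1}\sum_{i=1}^n(Y_i-\bar Y)^2,\qquad \hat\mu=\bar Y+\frac1n\sum_{i=1}^nw_p(X_i)(Y_i-\bar Y). \tag{5}$$

Define the inflation factor $\mathfrak C=40K\delta^{-3/2}$.

**Proposition 3.** *Let $\alpha\in(0,1)$, and let each $X_i$ have law $\nu$. Take $L=\log(8/\alpha)$ if the nodes are independent, and $L=2/\alpha$ if they are only pairwise independent. If $n\ge8L/\delta$ and $p=8L/n$, then*

$$\operatorname{Prob}\left[|\hat\mu-\mu(f)|\le\mathfrak C\sqrt{L\hat v/n}\right]\ge1-\alpha\qquad\forall f\in\mathscr F. \tag{6}$$

*Proof.* Adding a constant to $f$ changes neither the error nor $\hat v$, so assume that zero is a median of $f$ under $\nu$. Choose $t\ge0$ with $\nu\{|f|>t\}\le p\le\nu\{|f|\ge t\}$. Put

$$E=\{|f|>t\},\qquad v=\int\min(f^2,t^2)\,\mathrm d\nu\ge pt^2,\qquad S=\frac1n\sum_iY_i^2,$$

and let $\bar w$ be the sample mean of $w_p$. The table lists five events, with bounds on their probabilities of failure.

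| | Event | Independent | Pairwise |
|---|---|---|---|
| a) | $S\ge v/2$ | $\mathrm e^{-np/8}$ | $4/(np)$ |
| b) | At most $2np$ nodes lie in $E$ | $\mathrm e^{-np/3}$ | $1/(np)$ |
| c) | The sample mean of $w_pf1_{E^c}$ is within $W\sqrt{pv}$ of its expectation | $2\mathrm e^{-3np/10}$ | $1/(np)$ |
| d) | $\bar w$ is within $W\sqrt p$ of $1$ | $2\mathrm e^{-np/2}$ | $1/(np)$ |
| e) | At least $n/4$ of the $Y_i$ are $\ge0$, and at least $n/4$ are $\le0$ | $2\mathrm e^{-n/8}$ | $8/n$ |

If $t=0$, then a) and c) always hold. Otherwise a) is Chernoff's bound for the variables $\min(Y_i^2/t^2,1)$, whose mean is at least $p$. Line c) is Bernstein's inequality, since the summands have variance at most $W^2v$ and absolute value at most $Wt\le W\sqrt{v/p}$. Line b) is Chernoff's bound, and d) and e) are Hoeffding's inequality. These inequalities are stated in Section 6. The last column is Chebyshev's inequality for the same variables.

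The two columns sum to at most $8\mathrm e^{-np/8}$ and $15/(np)$, respectively. So all five events hold with probability at least $1-\alpha$.

Now write $\hat\mu=n^{-1}\sum_iw_p(X_i)Y_i+(1-\bar w)\bar Y$. By b) and the Cauchy–Schwarz inequality, the nodes in $E$ contribute at most $W\sqrt{2pS}$ in absolute value to the first term. Using c), (4), d) and then a),

$$|\hat\mu-\mu|\le W\left(\sqrt{2pS}+\sqrt{pv}+\sqrt{2pv/\delta}+\sqrt{pS}\right)\le6W\sqrt{pS/\delta}.$$

By e), $\sum_i(Y_i-\bar Y)^2\ge n\bar Y^2/4$, and so $S\le5\hat v$. The squared error is thus at most $1440K^2\delta^{-3}L\hat v/n\le\mathfrak C^2L\hat v/n$. □

Applying this bound in stages gives an adaptive algorithm.

**Theorem 4.** *Let $\mathscr F$ satisfy (2) and (3). Fix*

- *an error tolerance, $\varepsilon>0$,*
- *an uncertainty, $\alpha\in(0,1)$, with $L_j=\log(8j(j+1)/\alpha)$, and*
- *the initial sample size, $n_1=\lceil8L_1/\delta\rceil$.*

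*At stage $j=1,2,\ldots$, proceed as follows.*

*a) Draw $n_j$ fresh i.i.d. nodes from $\nu$, and compute $\hat\mu_j$ and $\hat v_j$ by (5) with $p=8L_j/n_j$.*

*b) If $\mathfrak C^2L_j\hat v_j\le n_j\varepsilon^2$, return $\hat\mu_j$.*

*c) Otherwise continue with $n_{j+1}=\lceil4\mathfrak C^2L_{j+1}\hat v_j/\varepsilon^2\rceil$.*

*This algorithm is $(\varepsilon,\alpha)$-guaranteed on $\mathscr F$.*

*Proof.* Whenever step c) is reached,

$$\frac{n_{j+1}}{L_{j+1}}>\frac{4n_j}{L_j},\qquad 4n_j<n_{j+1}\le\frac{5\mathfrak C^2L_{j+1}\hat v_j}{\varepsilon^2}. \tag{7}$$

By (3) the $\hat v_j$ are bounded, so the algorithm stops. Also $n_j\ge8L_j/\delta$ at every stage. Given the past, the error bound (6) fails at stage $j$ with probability at most $\alpha/(j(j+1))$. These probabilities sum to $\alpha$. □

Stage $j+1$ stops whenever $\hat v_{j+1}\le4\hat v_j$. This comparison of the new sample variance with the inflated old one is the check of Hickernell et al (n.d., eq. (32)).

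### 3.2 An Upper Bound on the Cost

Let $\sigma^2$ and $\kappa$ be the variance and kurtosis of $f(X)$ for $X\sim\nu$. The algorithm uses neither. If $\sigma=0$, it stops at the first stage, so assume $\sigma>0$.

**Theorem 5.** *There is a constant $C$, depending only on $K$ and $\delta$, such that the algorithm of Theorem 4 satisfies*

$$\mathbb E N\le C\left(1+\frac{\sqrt\kappa\,\sigma^2}{\varepsilon^2}\right)\log\frac2\alpha\le C\left(1+\frac{4M_0^2\|f\|^2}{\varepsilon^2}\right)\log\frac2\alpha. \tag{8}$$

*Moreover, for each $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$N\le C\log\frac2\alpha+\frac{C\sigma^2}{\beta\varepsilon^2}\left(\log\frac2\alpha+\log\log\frac{3\kappa}\beta\right). \tag{9}$$

*Proof.* Let $J$ be the number of stages. Given the past, $\hat v_j$ has mean $\sigma^2$ and variance at most $\kappa\sigma^4/n_j\le\kappa\sigma^44^{-j}$. It therefore leaves $[\sigma^2/2,3\sigma^2/2]$ with probability at most $4\kappa4^{-j}$. Reaching stage $j+2$ requires $\hat v_j$ or $\hat v_{j+1}$ to leave this interval. Hence, for all $j\ge1$,

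$$\operatorname{Prob}[J\ge j]\le\min(1,80\kappa4^{-j})\le9\sqrt\kappa\,2^{-j}. \tag{10}$$

By (7),

$$\mathbb EN\le n_1+\frac{5\mathfrak C^2\sigma^2}{\varepsilon^2}\sum_{j\ge1}L_{j+1}\operatorname{Prob}[J\ge j].$$

Together with (10) and (3), this gives (8).

For (9), put $\lambda=44/\beta$ and $Z=(f(X)-\mathbb Ef(X))^2/(\lambda\sigma^2)$, so that $\mathbb EZ=1/\lambda<1/2$. For a sample of size $n$, the event $\hat v>2\lambda\sigma^2$ forces the sample mean of $Z$ above one. By truncation at $n$ and Chebyshev's inequality, its probability is at most

$$n\operatorname{Prob}[Z>n]+\frac4n\mathbb E[Z^21_{Z\le n}]\le4\,\mathbb E\min(n,Z^2/n).$$

Each interval $[4^k,4^{k+1})$ contains at most one $n_j$. The probability that some stage has $\hat v_j>2\lambda\sigma^2$ is thus at most

$$4\,\mathbb E\sum_k\min(4^{k+1},4^{-k}Z^2)\le\frac{64}3\mathbb EZ<\frac\beta2.$$

By (10), $J\le\log_4(160\kappa/\beta)$ with probability at least $1-\beta/2$. Outside these two exceptional events, (7) gives

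$$N\le\tfrac43n_J\le\tfrac43\max\left(n_1,\,10\lambda\mathfrak C^2L_J\sigma^2/\varepsilon^2\right),$$

which implies (9). □

Theorems 1, 4 and 5 prove the equivalence stated in the Introduction.

### 3.3 A Matching Lower Bound

When $\nu=\rho$ and $\sigma$ is known, $O(1+\sigma^2/\varepsilon^2)$ values suffice for fixed $\alpha$. The extra factor in (9) is the price of not knowing $\sigma$, and in general no choice of nodes avoids it. The argument is akin to the iterated logarithm bound of Farrell (1964) for sequential tests.

**Theorem 6.** *There is a space of integrands on $[0,1)$, satisfying (2) and (3) with $\nu=\rho$ uniform, with the following property. For every $\varepsilon>0$ and every $(\varepsilon,1/10)$-guaranteed algorithm, there are integrands with $\kappa$ and $\sigma/\varepsilon$ arbitrarily large for which*

$$\operatorname{Prob}\left[N>\frac{\sigma^2}{72\varepsilon^2}\log\log\kappa\right]>\frac12.$$

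*Proof.* For $k\ge2$, let $\pi_k$ put mass $2^{-i}$ at $(-2)^i$ for $i=2,\ldots,k$, and the remaining mass $1/2+2^{-k}$ at zero. Its mean, $\mu_k$, is $1$ for even $k$ and $0$ for odd $k$. Its variance lies between $2^{k+1}-5$ and $2^{k+1}$, and its kurtosis is asymptotic to $\frac27\,2^k$.

For each $M\ge4$, put $n_k=\lfloor2^{k-2}\log M\rfloor$. Apply Lemma 10 of Section 6 with $n=n_M$ and $\eta=M^{-n}/100$. It gives a finite set $D_M$ and functions $Z_{k,h}$ on $D_M$ with laws $\pi_k$, $2\le k\le M$.

Expand $x\in[0,1)$ in the mixed radix $|D_4|,|D_5|,\ldots$, and regard these functions as depending on the digit in $D_M$. The collection of all of them, over all $M$, is four-wise independent. Let $\mathscr F$ be the uniform closure of the span of this collection and the constants, with the supremum norm. Lemma 9 gives (2) on the span, and Fatou's lemma extends it to uniform limits.

By scaling, take $\varepsilon=1/3$, and fix a large $M$. Let $\mathrm P_k$ be the law of a run in which each node with a new digit in $D_M$ receives a fresh draw from $\pi_k$, while repeated digits receive repeated values.

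Consider an event determined by the seed and the first $n$ values. Its probability for the input $Z_{k,h}$, averaged over $h$, is within $0.01$ of its probability under $\mathrm P_k$. To see this, fix the seed and sum (12) over the at most $M^n$ strings of values, each of which determines its nodes.

Suppose that $\operatorname{Prob}[N\le n_k]\ge1/2$ for every input $Z_{k,h}$ with $M/2\le k\le M$. Let

$$A_k=\{N\le n_k,\ |\hat\mu-\mu_k|\le1/3\}.$$

Since $|\mu_k-\mu_{k-1}|=1$, the guarantee gives $\mathrm P_k(A_k)\ge0.39$ and $\mathrm P_{k-1}(A_k)\le0.11$.

Let $A_k'$ be the part of $A_k$ on which the largest absolute value seen before stopping is $2^k$. On the support of $\pi_{k-1}$ we have $\pi_k\le\pi_{k-1}$. Hence $\mathrm P_k(A_k\setminus A_k')\le0.11$, and $\mathrm P_k(A_k')\ge0.28$. On the support of $\pi_k$ we have $\pi_M\ge\exp(-2^{1-k})\pi_k$. Therefore

$$\mathrm P_M(A_k')\ge0.28\exp(-2^{1-k}n_k)\ge0.28M^{-1/2}.$$

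The events $A_k'$ are disjoint. When $M-k$ is odd, the output on $A_k'$ misses $\mu_M$ by more than $\varepsilon$. So $0.28(M/4-1)M^{-1/2}\le0.11$, which is false for large $M$.

Thus some $Z_{k,h}$ with $M/2\le k\le M$ has $N>2^{k-2}\log M$ with probability greater than $1/2$. For large $M$, this threshold is at least $\frac18\sigma^2\log\log\kappa$, as required. □

## 4 Standard and Quasi-Standard Errors on Shift-Invariant Spaces

Now let $D$ be the $d$-dimensional torus, for lattices, or the group of $d$-tuples of base $b$ digit sequences with $b$ prime, for nets. Write $\oplus$ for the group operation, and let $\rho$ be uniform. Call a space of integrands *shift invariant* if it is closed under $f\mapsto f(\cdot\oplus t)$ for all $t\in D$ and its norm dominates a multiple of the supremum norm.

The main examples are the spaces $\mathscr F_\Xi$ of real, absolutely convergent Fourier or Walsh series $\sum_{k\in\Xi}\hat f_k\phi_k$, where $\Xi$ is a symmetric set of wavenumbers containing $0$. On such spaces no special sampling distribution or weight is needed.

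**Theorem 7.** *Suppose that a shift-invariant space admits an $(\varepsilon_0,\alpha_0)$-guaranteed algorithm for some $\varepsilon_0>0$ and $\alpha_0<1$. Then (2) holds with $\nu=\rho$, and Proposition 3 and Theorems 4 and 5 hold with $\hat\mu$ equal to the plain sample mean.*

*Proof.* Theorem 1 gives (2) for some $\nu$. Applying it to $f(\cdot\oplus t)$ and averaging over $t$ gives (2) for $\rho$.

Next apply (4), with $\nu=\rho$, to the function $f(\cdot\oplus t)$ and the set $E\ominus t$. A change of variables gives (4) for $f$ and $E$ with the weight $w_p(\cdot\ominus t)$. Averaging over $t$ replaces this weight by the constant $\int w_p\,\mathrm d\rho=1$. The later proofs used only (4), $|w_p|\le W$ and $\int w_p\,\mathrm d\nu=1$, so they apply with weight one. □

For a finite node set $P$, the shifted rule

$$Q(f;P,\Delta)=\frac1{|P|}\sum_{x\in P}f(x\oplus\Delta),$$

viewed as a function of $\Delta$, belongs to $\mathscr F$ and has integral $\mu(f)$. So (6) applies to independent shifts of *every* node set, with the same constants.

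In particular, given node sets with $|P_\ell|=b^\ell$, one may use $\lceil8L_\ell/\delta\rceil$ shifts of $P_\ell$ for $\ell=1,2,\ldots$, and stop when the bound in (6) is at most $\varepsilon$. By the union bound, the probability of returning a wrong answer is at most $\alpha$. If rule $\ell$ has root mean square error at most $\varepsilon\sqrt\beta/\mathfrak C$, Markov's inequality shows that the cost is $O(b^\ell\log(2\ell/\alpha))$ with probability at least $1-\beta$. Whatever the convergence rate of the rule, the guarantee thus costs only an iterated logarithm of the number of nodes.

The quasi-standard error of Warnock and Halton uses a single shift; see Owen (2025, Sect. 6) for its successes and failures. For finite subgroups $P$ and $\widetilde P$, with $|\widetilde P|\ge2$, let $Q$ be the average of the internal replicates $Q(f;P,t\oplus\Delta)$, $t\in\widetilde P$. Following Hickernell et al (n.d.), put

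$$\operatorname{qse}^2=\frac1{|\widetilde P|(|\widetilde P|-1)}\sum_{t\in\widetilde P}[Q(f;P,t\oplus\Delta)-Q]^2.$$

Here $\Delta$ is uniform and independent of the node sets, which do not depend on $f$. The desired property is

$$\operatorname{Prob}[|Q-\mu(f)|\le C\operatorname{qse}]\ge1-\alpha\qquad\forall f\in\mathscr F. \tag{11}$$

**Theorem 8.** *Let $\mathscr F$ be shift invariant, and let $\alpha\in(0,1)$.*

*a) Let $P$ be any digital net, and let $\widetilde P$ be generated by $m$ independent uniform points of $D$. Then (11) holds for some $m$ and $C$ if and only if $\mathscr F$ admits a guaranteed algorithm. In that case $b^m\ge16/(\alpha\delta)$ and $C=\mathfrak C\sqrt{2/\alpha}$ suffice for every $P$.*

*b) Let $P$ and $\widetilde P$ be lattices, or nets whose points have terminating expansions. They may be random. If (11) holds on $\mathscr F_\Xi$, then some fixed rule is exact on all of $\mathscr F_\Xi$.*

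*Proof.* a) Let $c_1,\ldots,c_m$ be the generators. Since $b$ is prime, every nontrivial combination $a_1c_1\oplus\cdots\oplus a_mc_m$, $a\in\{0,\ldots,b-1\}^m$, is uniform. The $b^m$ points $\Delta\oplus a_1c_1\oplus\cdots\oplus a_mc_m$ are therefore uniform, pairwise independent and almost surely distinct. If a guaranteed algorithm exists, apply Theorem 7 and the pairwise case of Proposition 3 to $Q(f;P,\cdot)$. Here $\hat v/n=\operatorname{qse}^2$, so (11) follows.

Conversely, $|Q|$ and $\operatorname{qse}$ are both at most the largest $|f|$ at the nodes, and each node is uniform. So (11) implies (2) with $\nu=\rho$, $K=1+C$ and $2\delta=(1-\alpha)/(b^m|P|)$. Theorem 4 then applies.

b) There are only countably many such node sets. Some finite list of pairs $(P,\widetilde P)$ therefore has probability greater than $\alpha$, and its members generate a finite group $P_*$.

Suppose that $\phi_k=1$ on $P_*$ for some nonzero $k\in\Xi$, and take $f=\operatorname{Re}\phi_k$. For every pair in the list, $\operatorname{qse}=0$, while the error $\operatorname{Re}\phi_k(\Delta)$ is almost surely nonzero. This contradicts (11). Hence each $\phi_k$ with $0\ne k\in\Xi$ is a nontrivial character of $P_*$ and sums to zero over it. The rule based on $P_*$ is exact. □

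## 5 Questions

Several matters remain open.

- Which sets $\Xi$ give spike-free spaces? Is $\{\pm k^2:k\ge0\}$ one of them?
- The space in Theorem 6 is not shift invariant. Is the factor $\log\log\kappa$ ever needed on a shift-invariant space?
- The constants here are crude, and on a general space the measure and weights come from existence arguments. When can they be computed efficiently?

## 6 Appendix of Auxiliary Results

We used the following standard facts. Let $T$ be a sum of $n$ independent terms.

- *Chernoff.* If the terms lie in $[0,1]$, then $\operatorname{Prob}[T<\mathbb ET/2]\le\mathrm e^{-\mathbb ET/8}$, and $\operatorname{Prob}[T>2a]\le\mathrm e^{-a/3}$ for $a\ge\mathbb ET$.
- *Hoeffding.* If they lie in $[0,1]$, then $\operatorname{Prob}[T-\mathbb ET\ge nu]\le\mathrm e^{-2nu^2}$.
- *Bernstein.* If each has variance at most $s^2$ and lies within $a$ of its mean, then $\operatorname{Prob}[|T-\mathbb ET|>nu]\le2\exp(-nu^2/(2s^2+2au/3))$.

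The Paley–Zygmund inequality states that $\operatorname{Prob}[V\ge\mathbb EV/2]\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$. The variance of an i.i.d. sample variance is $\frac{\sigma^4}n\left(\kappa-\frac{n-3}{n-1}\right)$ (Hickernell et al, 2013, Theorem 4).

The laws $\pi_k$ below are those in the proof of Theorem 6.

**Lemma 9.** *Let $Z_1,\ldots,Z_r$ be four-wise independent, each with one of the laws $\pi_k$, and let $f=c+\sum_ja_jZ_j$. Then $\operatorname{Prob}[9|f|\ge|\mathbb Ef|]\ge2\cdot10^{-5}$.*

*Proof.* The claim is clear for constants, so assume $r\ge1$ and all $a_j\ne0$. Let $s$ be the least positive number for which the probabilities $u_j=\operatorname{Prob}[|a_jZ_j|>s]$ sum to at most $1/6$. Then $\sum_j\operatorname{Prob}[|a_jZ_j|\ge s]\ge1/6$. Also $s\ge4|a_j|$, because $\operatorname{Prob}[|Z_j|\ge4]\ge1/4$.

Put $U_j=a_jZ_j1_{|a_jZ_j|\le s}$. Let $Z_j$ have law $\pi_k$, and choose $i\ge2$ with $s/2<|a_j|2^i\le s$. Then

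$$|\mathbb E(a_jZ_j-U_j)|\le|a_j|1_{k>i}\le2su_j,\qquad \mathbb EU_j^2\ge\frac{s^2}8\operatorname{Prob}[|a_jZ_j|\ge s].$$

The first bound holds because the discarded terms alternate in sign, and $u_j\ge2^{-i-1}$ if $k>i$. The second holds because $\operatorname{Prob}[|Z_j|=2^i]\ge\frac12\operatorname{Prob}[|Z_j|\ge2^i]$. Since $\operatorname{Prob}[U_j\ne0]\le1/2$, we also have $(\mathbb EU_j)^2\le\frac12\mathbb EU_j^2\le\operatorname{var}(U_j)$.

Let $R=c+\sum_jU_j$ have mean $m$ and variance $v$. These bounds give $v\ge s^2/96$ and $|\mathbb Ef-m|\le s/3\le4\sqrt v$. Hence $(\mathbb Ef)^2\le17(m^2+v)$. Four-wise independence gives

$$\mathbb ER^4\le8(m^4+3v^2+4s^2v)\le3096(m^2+v)^2,$$

$$\mathbb E[R^21_{|a_jZ_j|>s}]=u_j\,\mathbb E(R-U_j)^2\le u_j(2m^2+3v).$$

Let $B$ be the event that no $|a_jZ_j|$ exceeds $s$. Then $f=R$ on $B$, and summing the last display shows that $\mathbb E[R^21_B]\ge(m^2+v)/2$. Apply the Paley–Zygmund inequality to $R^21_B$. With probability at least $1/(16\cdot3096)>2\cdot10^{-5}$,

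$$f^2\ge(m^2+v)/4\ge(\mathbb Ef)^2/68.\qquad\square$$

**Lemma 10.** *Given $M\ge2$, $n\in\mathbb N$ and $\eta>0$, there are a finite set $D_M$, an integer $H$, and functions $Z_{k,h}$ on $D_M$, for $2\le k\le M$ and $1\le h\le H$, with the following properties. Under the uniform distribution they are four-wise independent, and $Z_{k,h}$ has law $\pi_k$. For each $k$, all distinct $x_1,\ldots,x_r\in D_M$ with $r\le n$, and all $y_1,\ldots,y_r$ in the support of $\pi_k$,*

$$\left|\frac1H\#\{h:Z_{k,h}(x_i)=y_i\ \forall i\}-\prod_{i=1}^r\pi_k(y_i)\right|\le\eta. \tag{12}$$

*Proof.* We relabel the polynomial construction of Joffe (1974) at random. Let $q\ge2^M$ be a power of two, and let $D_M$ consist of the polynomials of degree at most three over $\mathbb F_q$. Put $H=\lfloor q/M\rfloor$, and choose distinct $t_{k,h}\in\mathbb F_q$.

Choose maps $\psi_{k,h}$ independently and uniformly among the maps on $\mathbb F_q$ that take each value $y$ exactly $q\pi_k(y)$ times. Set $Z_{k,h}(x)=\psi_{k,h}(x(t_{k,h}))$. For every choice of the maps, Lagrange interpolation gives the stated laws and four-wise independence.

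Fix $k$, the $x_i$ and the $y_i$. For all but $3n^2$ indices $h$, the elements $x_i(t_{k,h})$ are distinct. For those $h$, the values $Z_{k,h}(x_i)$ form a sample without replacement from a population of size $q$ with proportions $\pi_k$. For large $q$, the expected proportion in (12) is therefore within $\eta/2$ of the product.

By Hoeffding's inequality, (12) then fails with probability at most $2\mathrm e^{-H\eta^2/2}$. There are at most $Mn(Mq^4)^n$ cases. For large $q$, some choice of the maps satisfies them all. □

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Statist 27:1115–1122

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann Inst Fourier 20:335–402

Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. Ann Math Statist 35:36–72

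Frieze A, Kannan R (1999) Quick approximation to matrices and applications. Combinatorica 19:175–220

Hickernell FJ, Jiang L, Liu Y, Owen AB (n.d.) Monte Carlo algorithms where the integrand size is unknown. Manuscript

Hickernell FJ, Jiang L, Liu Y, Owen AB (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer. arXiv:1208.4318

Joffe A (1974) On a set of almost deterministic $k$-independent random variables. Ann Probab 2:161–162

Krieg D, Kritzer P (2024) Homogeneous algorithms and solvable problems on cones. arXiv:2311.15767

Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67

Mendelson S (2015) Learning without concentration. J ACM 62(3), Article 21

Owen AB (2025) Error estimation for quasi-Monte Carlo. arXiv:2501.00150

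Rosenthal HP (1973) On subspaces of $L^p$. Ann of Math 97:344–373

Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. Ann Math Statist 16:243–258

Steinhardt J, Charikar M, Valiant G (2018) Resilience: a criterion for learning in the presence of arbitrary outliers. In: Innovations in Theoretical Computer Science 2018

Traub JF, Wasilkowski GW, Woźniakowski H (1988) Information-Based Complexity. Academic Press, Boston
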